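# Sharp Limits for Sparse Principal Component Analysis Started from Ordinary PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The elastic-net algorithm of Zou, Hastie and Tibshirani, like many sparse PCA algorithms in use, starts from ordinary PCA and alternates multiplication by the sample covariance matrix with a sparsifying step. Its existing high-dimensional theory replaces this start by a different one. We determine what such algorithms can achieve in the single-spike model with $p/n\to\gamma$. Below the Baik–Ben Arous–Péché (BBP) threshold, every algorithm that makes $o(s/\log^3p)$ adaptive matrix–vector products returns a vector asymptotically orthogonal to a random spike with $s$ loadings of equal magnitude. The bound is unconditional and allows any $s\le p$. It holds even if the algorithm has unlimited computing power, knows all sample eigenvalues, and obtains any sample eigenvector or applies any spectral filter at unit cost. It is tight up to logarithmic factors, since $O(s\log(ep/s))$ products suffice. Above the threshold, we prove that the elastic-net algorithm with its default start has error $O(\sqrt{s\log p/n})$ from its first iteration on, for every ridge parameter and without sample splitting. The lower bound rests on the Park–Pham theorem on selector processes.

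## 1 Introduction

Principal component analysis (PCA) is inconsistent when the number of variables $p$ is comparable to the number of observations $n$ (Paul 2007, Johnstone & Lu 2009). Sparse PCA aims to restore consistency by exploiting sparsity of the loadings. We study it in the spiked covariance model with one component,
$$X=\beta\,uv^T+E\in\mathbb R^{n\times p},\tag{1}$$
where $u\in\mathbb R^n$ and $E$ have independent $N(0,1)$ entries, and $v$ is a unit vector whose support $\mathcal S$ has size $s$. The rows of $X$ have covariance $\Sigma=I+\beta^2vv^T$, and $\hat\Sigma=X^TX/n$. An estimator is evaluated by
$$L(v,\hat v)=\|\Pi_v-\Pi_{\hat v}\|_F,$$
where $\Pi$ denotes orthogonal projection.

Let $p/n\to\gamma$. The leading sample eigenvector keeps a positive correlation with $v$ if $\beta^2>\sqrt\gamma$, and loses it if $\beta^2<\sqrt\gamma$ (Baik et al. 2005, Paul 2007, Benaych-Georges & Nadakuditi 2012). This is the BBP threshold. We review the related work under two topics, algorithms and their limits.

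*Sparse PCA algorithms.*

**Lasso-based methods**: The SPCA algorithm of Zou et al. (2006) starts at ordinary PCA and solves a sequence of elastic-net problems. Zhang, Yang & Xue (2022) proved nearly optimal rates for it and for its thresholding limit, which they call ITPS. Their theorems use another start, computed by diagonal thresholding or a semidefinite program from a separate part of the sample. For fixed $\beta$ they require $s\lesssim(n/\log p)^{1/4}$ and, for SPCA, a ridge parameter of order at least $ns+p$.

**Iterative thresholding**: The methods of Witten et al. (2009), Journée et al. (2010), Yuan & Zhang (2013) and Ma (2013) also alternate matrix–vector products with thresholding. Their statistical guarantees, where available, need an informative start. Kumar et al. (2026) remove this need by restarting the truncated power method from all $p$ coordinate vectors.

**Entrywise methods**: Diagonal thresholding (Johnstone & Lu 2009), covariance thresholding (Deshpande & Montanari 2016) and the Fantope (Vu et al. 2013) work with individual entries of $\hat\Sigma$. They succeed below the BBP threshold for $s$ up to about $\sqrt n$.

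*Limits of sparse PCA algorithms.*

**Statistical and conditional limits**: The minimax rate is $\sqrt{s\log(ep/s)/n}$ on both sides of the threshold (Cai et al. 2013). For $s\gg\sqrt n$, reductions from planted clique, beginning with Berthet & Rigollet (2013), give conditional evidence that weak spikes cannot be found efficiently.

**First-order methods**: Celentano et al. (2020) proved unconditional lower bounds for general first-order methods, which recover the spectral threshold in sparse PCA. Dudeja et al. (2024) treat iterations with spectral filters in symmetric spiked models. Both works fix the number of iterations and the law of the loadings, so that $s\asymp p$.

**Matrix–vector queries**: Simchowitz et al. (2018) proved adaptive query lower bounds for a uniformly distributed spike. Chewi et al. (2023) reduce adaptive queries to block Krylov methods for rotationally invariant instances, which excludes sparse spikes. Rashtchian et al. (2021) give query lower bounds for a sub-Gaussian testing version of sparse PCA, without a sharp threshold.

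*Motivation and contributions.* The results of Zhang et al. (2022) leave open whether the change of initialization is needed. Can the sparsifying steps find a spike that ordinary PCA has missed, and how many iterations would it take?

Firstly, we prove that below the BBP threshold it takes at least of order $s/\log^3p$ matrix–vector products, whatever is done between them. With $T=o(s/\log^3p)$ products, the squared correlation with $v$ is $O_P(T/p)$. To our knowledge, this is the first lower bound for sparse PCA that holds up to the exact threshold for polynomially many arbitrary adaptive products.

Secondly, we show that $O(s\log(ep/s))$ products suffice. The cost of the problem therefore jumps at the threshold from one eigenvector to about $s$ products.

Thirdly, we apply this to SPCA and ITPS with their default start. Above the threshold all iterates have error $O(\sqrt{s\log p/n})$, for every $s=o(n/\log p)$. Below it the same tuning returns zero, and a smaller penalty does not help for a number of iterations polynomial in $s$.

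Lastly, the proof links adaptive query bounds to probabilistic combinatorics. We show that a truncated posterior law of the support is a spread measure, in the sense used by Frankston et al. (2021). The theorem of Park & Pham (2024) then controls queries that concentrate on few variables.

Section 2 describes the algorithms, and Section 3 states and discusses the results. Section 4 contains the proofs, and Section 5 concludes.

## 2 SPCA Algorithms and Spectral Access

### 2.1 The SPCA algorithm and its limiting case

For one component, SPCA alternately minimizes
$$\|X-Xba^T\|_F^2+\lambda_0\|b\|^2+\lambda_1\|b\|_1$$
over unit vectors $a$ and over $b\in\mathbb R^p$. Put
$$\mu=\frac{\lambda_1}{2n},\qquad M=\frac{n\hat\Sigma+\lambda_0I}{n+\lambda_0},\qquad q_a(b)=b^TMb-2a^T\hat\Sigma b+2\mu\|b\|_1 .$$
After $b$ is multiplied by $1+\lambda_0/n$, the updates are
$$a^{(k+1)}=\frac{\hat\Sigma b^{(k)}}{\|\hat\Sigma b^{(k)}\|},\qquad b^{(k+1)}=\operatorname{argmin}_b\,q_{a^{(k+1)}}(b).\tag{2}$$
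We allow $\lambda_0\in(0,\infty]$. The case $\lambda_0=\infty$, where $M=I$ and the second update is soft thresholding, is ITPS. The default start is $b^{(0)}=o_1$, the leading unit eigenvector of $\hat\Sigma$. If $b^{(1)}=0$, all later iterates are set to zero.

Define
$$\psi(b)=\frac{\|\hat\Sigma b\|-\mu\|b\|_1}{(b^TMb)^{1/2}},\qquad V_k=-\min_b q_{a^{(k)}}(b).$$
The minimum of $q_a$ on the ray through $b$ is $-(a^T\hat\Sigma b-\mu\|b\|_1)_+^2/b^TMb$. Also $a^T\hat\Sigma b\le\|\hat\Sigma b\|$, with equality at $(a^{(k+1)},b^{(k)})$. Hence, if $b^{(1)}\ne0$, then for all $k\ge1$
$$0<\sqrt{V_k}\le\psi(b^{(k)})\le\sqrt{V_{k+1}},\qquad V_k\le\|\hat\Sigma b^{(k)}\|.\tag{3}$$

### 2.2 Algorithms with spectral access

Write $\hat\Sigma=ODO^T$, where $D=\operatorname{diag}(d_1\ge\dots\ge d_p)$ and the orthonormal basis of each eigenspace is chosen uniformly at random.

A *$T$-call algorithm* knows $n,p,s,\beta$ and $D$. It makes at most $T$ calls, each of the form $x\mapsto O^Tx$ or $y\mapsto Oy$, and then outputs a vector. Each call may be any measurable function of the earlier answers and of independent randomness. Computation between calls is free.

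A sample eigenvector costs one call. A product $f(\hat\Sigma)x$ costs two calls for any function $f$, which covers products with $\hat\Sigma$, ridge regressions and spectral projections. A product with $X$ or $X^T$ can be simulated with one call, since the left singular vectors of $X$ are independent of $(D,O,v)$. Thus ITPS, truncated and generalized power methods, proximal gradient methods and approximate message passing use a bounded number of calls per iteration, even when started from PCA. With $p$ calls one recovers $\hat\Sigma$.

## 3 Statistical Properties

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\eta=\sqrt{\log p/n}$. Let $\mathcal V_s$ be the set of vectors with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. Unless stated otherwise, constants $c,C$ depend only on $\beta$ and $\gamma$, and they may change between lines.

### 3.1 Main results

We use the following conditions.

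**(C0).** [Dimension] $p/n\to\gamma\in(0,\infty)$, and $\beta>0$ is fixed.

**(C1a).** [Signal below the threshold] $\beta^2<\sqrt\gamma$.

**(C1b).** [Signal above the threshold] $\beta^2>\sqrt\gamma$.

**Theorem 1.** [Lower bound for all algorithms] *Assume (C0) and (C1a). Let $s\le p$, let $v$ be uniform on $\mathcal V_s$, and let $1\le T=o(s/\log^3p)$. For any $T$-call algorithm, let $\mathcal H$ be the span of its output, the vectors it sends to $O^T$, and the vectors it receives from $O$. Then*
$$\|\Pi_{\mathcal H}v\|^2=O_P(T/p).$$
*In particular, a nonzero output $\hat v$ satisfies $L(v,\hat v)\to\sqrt2$ in probability.*

A subspace of dimension $T$ chosen without seeing the data has $\mathbb E\|\Pi_{\mathcal H}v\|^2=T/p$. In this sense, adaptivity and spectral information gain at most a constant factor. The next theorem shows that the range of $T$ is nearly the largest possible.

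**Theorem 2.** [Matching upper bounds] *Assume (C0) and fix $\epsilon>0$. There are constants $c,C$, depending also on $\epsilon$, such that the following hold.*

*(a) If $s\le cp$, an algorithm using at most $Cs\log(ep/s)$ products with $\hat\Sigma$ achieves $L(v,\hat v)\le\epsilon$ with probability tending to one, for every $s$-sparse unit vector $v$.*

*(b) If $s^2\log p\le cn$, a polynomial-time algorithm using at most $Cs\log p$ products recovers any $v\in\mathcal V_s$ up to sign with probability at least $1-\epsilon-o(1)$.*

We now return to the iteration (2).

**Theorem 3.** [SPCA and ITPS with the default start] *Assume (C0), and let the tuning parameters be deterministic. There is a constant $A_0$ such that the following hold for every fixed $A\ge A_0$.*

*(a) Assume (C1b) and $s\log p=o(n)$. Let $\lambda_1=A\sqrt{n\log p}$ and $\lambda_0\in(0,\infty]$. For every $s$-sparse unit vector $v$, with probability tending to one,*
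$$\sup_{k\ge1}L(v,b^{(k)})\le CA\sqrt{\frac{s\log p}{n}}.$$

*(b) Assume (C1a). If $\lambda_1\ge A\sqrt{n\log p}$, then $b^{(1)}=0$ with probability tending to one, for every $\lambda_0$ and every unit vector $v$.*

*(c) Assume (C1a) and let $v$ be any element of $\mathcal V_s$. With the convention $0/0=0$,*
$$\max_{1\le k\le k_n}\frac{|\langle b^{(k)},v\rangle|}{\|b^{(k)}\|}\to0\quad\text{in probability}$$
*in each of two cases:*

- *for ITPS with any $\lambda_1$, if $k_n=o(s/\log^3p)$;*
- *for SPCA with $\lambda_1\ge A\sqrt n$ or $\lambda_0\ge n$, if $k_n=o(\sqrt s/\log^2p)$.*

**Remark 1.** The second case of (c) concerns exact elastic-net solutions, however they are computed, and includes the software default $\lambda_0=10^{-6}$. The bound $\lambda_1\gtrsim\sqrt n$ only asks that the threshold $\mu$ exceed a multiple of the noise level of a single coordinate. If the subproblems are solved approximately by a first-order method, Theorem 1 applies directly to all tuning parameters, with $T$ counting the calls of the inner solver.

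### 3.2 Discussions about main results

**Choice of initialization.** Theorem 3 shows when the special initialization of Zhang et al. (2022) matters. Above the threshold it is unnecessary for one component, as are the sample splitting, the large ridge parameter and the restriction $s\lesssim n^{1/4}$. Their theorems also cover several components, which ours do not. That thresholding the leading eigenvector works for strong enough spikes is known; see, for example, d'Orsi et al. (2020). Part (a) adds that every later SPCA iterate keeps the rate, which is minimax for $2\le s\le p^{1-c}$.

Below the threshold, no initialization built from a few eigenvectors and products can replace theirs. This does not conflict with the speed of diagonal thresholding. Theorem 1 counts calls, and the diagonal of $\hat\Sigma$ is not available from a few calls.

**Comparison with existing lower bounds.** Compared with the threshold result of Celentano et al. (2020), Theorem 1 allows sublinear sparsity, arbitrary updates and exact spectral initialization. When $s\asymp p$, it raises the number of iterations from a constant to $o(p/\log^3p)$, within a logarithmic factor of reading the whole matrix. For small $s/p$ the spike can be estimated, by Theorem 2(a), so the obstruction is the number of calls. Unlike their theory, ours does not give exact errors under informative side information.

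**Idea of the proof.** Orthonormalizing the queries and truncating the likelihood ratio follow Simchowitz et al. (2018). The new difficulty is that $\sqrt p\,\langle x,v\rangle$ has heavy tails when both $x$ and $v$ are sparse, while reaching the exact threshold requires Gaussian tails with the exact constant. We treat the support and the signs of $v$ separately. High moments of the likelihood ratio show that the calls cannot concentrate on the support. Averaging over the signs then gives the required tail.

## 4 Proofs of Theorems and Lemmas

All estimates are for sufficiently large $n$.

### 4.1 Proof of Theorem 1

We condition on the internal randomness of the algorithm. We also send its output to $O^T$ as an extra call, which increases $T$ by one.

By linearity, we may assume that after $t$ calls the algorithm knows matrices $F_t=[f_1,\dots,f_t]$ and $G_t=[g_1,\dots,g_t]$ with orthonormal columns and $F_t=OG_t$. Call $t$ has one of two types:

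- *type I*: the algorithm chooses a unit vector $f_t\perp F_{t-1}$ and receives $g_t$;
- *type II*: it chooses a unit vector $g_t\perp G_{t-1}$ and receives $f_t$.

Redundant or unused calls are replaced by arbitrary new ones. Put
$$\xi_t(v)=\sqrt p\,F_t^Tv,\qquad Z_t(v)=\|\xi_t(v)\|^2 .$$
Since $p\|\Pi_{\mathcal H}v\|^2\le Z_T(v)$, it suffices to prove $\Pr(Z_T>z)\to0$ for every sequence $z$ with
$$T=o(z),\qquad z=o(s/\log^3p).\tag{4}$$
We first state four lemmas, whose proofs are in Subsections 4.4–4.7.

**Lemma 1.** [Law of the eigenvectors] *The matrix $D$ is independent of $v$. There is a constant $c_0\in(0,1)$ such that, with probability tending to one, $D$ determines a diagonal matrix $K$ with*
$$\operatorname{tr}K=p,\qquad c_0I\preceq K\preceq c_0^{-1}I,$$
*and the following property. Given $(D,v)$, the density of $O$ with respect to Haar measure is $\Psi(O^Tv)$, where $\Psi(w)\propto\exp(-p\,w^TK^{-1}w/2)$ on the unit sphere.*

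From now on we fix such a $D$. Let $P_v$ be the law of the calls and answers given $v$, and let $Q$ be their law when $O$ is Haar distributed. Under $Q$, each received vector is uniform on the unit sphere of the orthogonal complement of its predecessors.

Let $\phi_W$ denote the $N(0,W)$ density, and set $K_t=G_t^TKG_t$. Define
$$\Lambda_t(v)=\frac{\phi_{K_t}(\xi_t(v))}{\phi_I(\xi_t(v))}\le\exp\Big(Ct+\frac{1-c_0}{2}Z_t(v)\Big),\qquad\Lambda_0=1.\tag{5}$$
For fixed $v$, define a time $\sigma$ as follows. If $Z_T\le z$, put $\sigma=T$. Otherwise, let $t$ be the first call with $Z_t>z$. Put $\sigma=t-1$ if that call has type I, and $\sigma=t$ if it has type II. This is a stopping time, because $f_t$ is known before a type I call is answered.

**Lemma 2.** [Change of measure] *There is a constant $C_*\ge1$ such that $\Lambda(v)=\Lambda_\sigma(v)\mathbf 1\{Z_\sigma(v)\le C_*z\}$ satisfies*
$$P_v(Z_T>z)\le e^{-z}+Ce^{Cz^2/p}\,\mathbb E_Q\big[\Lambda(v)\mathbf 1\{Z_T(v)>z\}\big].$$

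**Lemma 3.** [Mixed moments] *For $R=O(\log p)$ and any unit vectors $v_1,\dots,v_R$,*
$$\mathbb E_Q\prod_{i=1}^R\Lambda(v_i)\le\exp\Big(Cz\sum_{i\ne i'}|\langle v_i,v_{i'}\rangle|+CR+\frac{CR^2z^2}{p}\Big).$$

Let $\nu$ be the random measure on $\mathcal V_s$ with density $\Lambda$ relative to the uniform law. Put $\delta=c_0/20$ and $\rho=(1+\delta)s/p$.

**Lemma 4.** [The support stays spread] *There is a function $\Xi$ of the calls and answers such that*
$$\nu(J\subseteq\mathcal S)\le\Xi\,\rho^{|J|}\ \text{ for all }J\subseteq\{1,\dots,p\},\qquad\mathbb E_Q\,\Xi\le C\exp(Cz^2\log^3p/p).$$

We also use the following result, which was conjectured by Talagrand.

**Proposition 1.** [Park & Pham (2024)] *There is a universal constant $L_0\ge1$ with the following property. Let $\Phi(J)=\max_{\lambda}\sum_{j\in J}\lambda_j$, where $\lambda$ ranges over a finite family of nonnegative vectors indexed by a finite set. Let $\mathcal X$ contain each index independently with probability $\varrho\in(0,1)$. Then there is a family of sets $\mathcal G$ with $\sum_{J\in\mathcal G}\varrho^{|J|}\le1/2$ such that every set $J'$ with $\Phi(J')>L_0\,\mathbb E\Phi(\mathcal X)$ contains a member of $\mathcal G$.*

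*Proof of Theorem 1.* We fix the calls and answers and bound $\nu(Z_T>z)$. Let $h_j=\sqrt{p/s}\,F_T^Te_j$, and let $\varepsilon_j$ be the sign of $v_j$. Then
$$\xi_T(v)=\sum_{j\in\mathcal S}\varepsilon_jh_j,\qquad\sum_{j=1}^p\langle x,h_j\rangle^2=\frac ps\quad\text{for every unit }x\in\mathbb R^T.\tag{6}$$
Fix a number $B\ge3$, on which the constants $c,C$ will not depend. Put $\vartheta=4L_0B/(\delta\sqrt z)$. Let $\mathcal N$ be a $\delta$-net of the unit sphere of $\mathbb R^T$ with at most $(3/\delta)^T$ points, and define
$$\Phi(J)=\max_{x\in\mathcal N}\sum_{j\in J}\big(|\langle x,h_j\rangle|-\vartheta\big)_+ .$$
Call $\mathcal S$ *regular* if
$$\max_{x\in\mathcal N}\sum_{j\in\mathcal S}\min\{\langle x,h_j\rangle^2,\vartheta^2\}\le1+4\delta\qquad\text{and}\qquad\Phi(\mathcal S)\le2\delta\sqrt z.\tag{7}$$

**The first condition in (7).** Fix $x\in\mathcal N$ and let
$$1+y_j=\exp\big(\delta\vartheta^{-2}\min\{\langle x,h_j\rangle^2,\vartheta^2\}\big).$$
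Then $0\le y_j\le(1+\delta)\delta\vartheta^{-2}\langle x,h_j\rangle^2$. Expanding the product and using Lemma 4 and (6),
$$\int\prod_{j\in\mathcal S}(1+y_j)\,d\nu\le\Xi\prod_{j=1}^p(1+\rho y_j)\le\Xi\exp\big((1+\delta)^2\delta\vartheta^{-2}\big).$$
By Markov's inequality and a union bound, the first condition fails on a set of $\nu$-measure at most $\Xi(3/\delta)^Te^{-\delta^2/\vartheta^2}$.

**The second condition in (7).** Suppose first that $B\rho<1$, and let $\mathcal X$ have density $B\rho$. Since $(|y|-\vartheta)_+\le y^2/\vartheta$, each sum in $\Phi(\mathcal X)$ has mean at most $2B/\vartheta$. Symmetrization and the contraction inequality, with independent random signs $\varepsilon_j'$, give
$$\mathbb E\Phi(\mathcal X)\le\frac{2B}{\vartheta}+2\,\mathbb E\Big\|\sum_{j\in\mathcal X}\varepsilon_j'h_j\Big\|\le\frac{2B}{\vartheta}+2\sqrt{2BT}\le\frac{\delta\sqrt z}{L_0}.$$
Proposition 1 gives a family $\mathcal G$ with $\sum_{J\in\mathcal G}(B\rho)^{|J|}\le1/2$ such that every set with $\Phi>\delta\sqrt z$ contains a member of $\mathcal G$. The members are necessarily nonempty. If $B\rho\ge1$, then $p/s\le2B$, so $\Phi\le2B/\vartheta\le\delta\sqrt z$ for all sets, and we take $\mathcal G=\emptyset$.

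Let $m=\lfloor\delta^2zs/p\rfloor$. The function $\Phi$ is subadditive. By (6) and the Cauchy–Schwarz inequality, $\Phi(J)\le\sqrt{|J|p/s}\le\delta\sqrt z$ whenever $|J|\le m$. So if $\Phi(\mathcal S)>2\delta\sqrt z$, then $\mathcal S$ still contains a member of $\mathcal G$ after any $m$ or fewer elements are removed.

Removing members one at a time, we find disjoint $J_1,\dots,J_l\in\mathcal G$ inside $\mathcal S$ with total size at least $m+1$. Summing Lemma 4 over all such sequences gives
$$\nu\big(\Phi(\mathcal S)>2\delta\sqrt z\big)\le\Xi B^{-(m+1)}\sum_{l\ge1}\Big(\sum_{J\in\mathcal G}(B\rho)^{|J|}\Big)^l\le\Xi B^{-(m+1)}.$$

**Regular supports.** Fix a regular $\mathcal S$ and a number $y\ge z$. If $Z_T\ge y$, then $\langle x,\xi_T\rangle\ge(1-\delta)\sqrt y$ for some $x\in\mathcal N$. Clipping each $\langle x,h_j\rangle$ to $[-\vartheta,\vartheta]$ changes this sum by at most $2\delta\sqrt y$. For uniform signs, Hoeffding's inequality therefore gives
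$$\Pr\nolimits_\varepsilon(Z_T\ge y)\le(3/\delta)^T\exp\Big(-\frac{(1-3\delta)^2y}{2(1+4\delta)}\Big)\le(3/\delta)^Te^{-(1-c_0/2)y/2}.$$
By (5), $\Lambda\le\exp(CT+(1-c_0)Z_T/2)$. Summing over $y=z,z+1,\dots$, we get
$$\mathbb E_\varepsilon\big[\Lambda\mathbf 1\{Z_T>z\}\big]\le Ce^{CT-c_0z/4}.$$

**Combining the bounds.** Let $\omega=Cz^2\log^3p/p$. Lemmas 2 and 4 and the three estimates above yield
$$\Pr(Z_T>z\mid D)\le e^{-z}+Ce^{\omega}\Big(e^{CT-cz/B^2}+B^{-(m+1)}+e^{CT-c_0z/4}\Big).$$
By (4), $\omega=o(zs/p)$. Hence $\omega=o(z)$, and eventually $\omega\le m+1$. The term with $B^{-(m+1)}$ is then at most $Ce/B$, and the other terms tend to zero. The bounds are uniform in $D$ and in the internal randomness. Since $B$ is arbitrary, the theorem follows. $\square$

### 4.2 Proof of Theorem 2

This proof and the next use a concentration lemma, proved in Subsection 4.8. Let
$$N_1=\hat\Sigma-\Sigma,\qquad N_2=\hat\Sigma^2-\Sigma^2-(p/n)\Sigma.$$

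**Lemma 5.** [Uniform deviations] *Under (C0), there is a constant $C_0\ge1$ such that the following hold with probability tending to one. First, $\|\hat\Sigma\|\le C_0$. Second, for $N\in\{N_1,N_2\}$, all nonempty index sets $J$ and all $x,y\in\mathbb R^p$,*
$$\|N_{JJ}\|\le C\sqrt{\frac{|J|\log(ep/|J|)}{n}},\qquad|x^TNy|\le C\eta\big(\|x\|_1\|y\|+\|x\|\|y\|_1\big).$$

Put $\tau_1=(1+\beta^2)(1+\beta^2+p/n)$ and $\tau_0=1+p/n$. For a unit vector $x$,
$$\|\hat\Sigma x\|^2=\tau_1-(\tau_1-\tau_0)(1-\langle x,v\rangle^2)+x^TN_2x.\tag{8}$$

*Proof of Theorem 2.* (a) Let $\Omega$ be an independent standard Gaussian matrix with $p$ rows and $l=\lceil C\epsilon_1^{-2}s\log(ep/s)\rceil$ columns. Compute $\hat\Sigma\Omega$, and let $\hat v$ maximize $\|\Omega^T\hat\Sigma x\|$ over $s$-sparse unit vectors $x$.

Apply the Gaussian singular value bounds to each of the $\binom ps$ subspaces $\hat\Sigma\,\mathbb R^J$ with $|J|=s$. With probability tending to one, $\|\Omega^T\hat\Sigma x\|^2/l$ is within a factor $1\pm\epsilon_1$ of $\|\hat\Sigma x\|^2$ for all such $x$. Comparing $\hat v$ with $v$ in (8) gives
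$$L(v,\hat v)^2\le C\epsilon_1+C\sqrt{s\log(ep/s)/n}.$$
This is at most $\epsilon^2$ when $\epsilon_1$ and $s/p$ are small enough.

(b) Let $m=\lfloor cn/(s^2\log p)\rfloor\ge1$. Draw $\lfloor Cs\log p\rfloor$ independent vectors $x$, each with random signs on a uniformly chosen set of $m$ coordinates and zeros elsewhere. For each, compute
$$(\hat\Sigma-I)x=\beta^2\langle x,v\rangle v+N_1x.$$
For small $c$, Bernstein's inequality gives $\|N_1x\|_\infty\le C'\eta\sqrt m<\beta^2/(2s)$ for all these vectors, with probability tending to one.

Threshold each result at $\beta^2/(2s)$. If $\langle x,v\rangle=0$, nothing survives. Otherwise $|\langle x,v\rangle|\ge s^{-1/2}$, and exactly the coordinates in $\mathcal S$ survive, with the signs of $v$ or of $-v$. Each vector has $\langle x,v\rangle\ne0$ with probability at least $(1-e^{-ms/p})/2\ge c'/(s\log p)$. For large $C$, one of them succeeds with probability at least $1-\epsilon$. $\square$

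### 4.3 Proof of Theorem 3

We work on the event of Lemma 5. Choose the sign of $o_1$ so that
$$o_1=\alpha v+\sqrt{1-\alpha^2}\,o_\perp,\qquad\alpha\ge0.$$
By rotational invariance, $o_\perp$ is uniform on the unit sphere of $v^\perp$. Thus $\|o_\perp\|_\infty\le C\eta$ with probability tending to one. We may also assume $d_1\ge1$ and, by Bernstein's inequality, $\|N_1v\|_\infty\le C\eta$.

**Proof of (a).** Here $\mu=A\eta/2$ and $\mu\sqrt s\to0$. We have $\mathbb EM=I+(m_1-1)vv^T$ with $1\le m_1\le1+\beta^2$, and $M-\mathbb EM$ is $N_1$ times a number in $[0,1]$.

*The first iterate.* Under (C1b), $\alpha$ has a positive limit (Benaych-Georges & Nadakuditi 2012). Hence $t=d_1\alpha/m_1$ lies in $[c,C]$. For large $A_0$,
$$\|\hat\Sigma o_1-tMv\|_\infty\le C\eta\le\mu/2.$$
Put $\zeta=b^{(1)}-tv$. The inequality $q_{o_1}(b^{(1)})\le q_{o_1}(tv)$ gives
$$\zeta^TM\zeta+\mu\|\zeta_{\mathcal S^c}\|_1\le3\mu\|\zeta_{\mathcal S}\|_1 .$$
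Thus $\|\zeta\|_1\le4\sqrt s\|\zeta\|$, and Lemma 5 gives $\zeta^TM\zeta\ge\|\zeta\|^2/2$. Therefore
$$\|\zeta\|\le6\mu\sqrt s,\qquad\|\zeta\|_1\le24\mu s.\tag{9}$$
In particular, $b^{(1)}\ne0$.

*Later iterates.* Let $x$ be a unit vector with $\langle x,v\rangle\ge0$ and $\psi(x)>0$. Then $\mu\|x\|_1\le C_0$. For large $A_0$, Lemma 5 shows that $m(x)=(x^TMx)^{1/2}$ satisfies $1/2\le m(x)^2\le C_0$. Put
$$\Delta=x-v,\qquad y=1-\langle x,v\rangle^2,\qquad e=\|\Delta_{\mathcal S^c}\|_1+\sqrt s\|\Delta\|,\qquad r=\frac{\|\hat\Sigma v\|}{m(v)}.$$
Then $\|\Delta\|^2/2\le y\le\|\Delta\|^2$. By Lemma 5, $r^2=\tau_1/m_1+o(1)$, and for $N\in\{N_1,N_2\}$,
$$|x^TNx-v^TNv|=|\Delta^TN(x+v)|\le C\eta e.$$
Together with (8), this gives
$$\|\hat\Sigma x\|^2-r^2m(x)^2=-\big(\tau_1/m_1-\tau_0+o(1)\big)y+O(\eta e),$$
where $\tau_1/m_1-\tau_0\ge\beta^2$. Now use the identity
$$m(x)\big(\psi(x)-\psi(v)\big)=\frac{\|\hat\Sigma x\|^2-r^2m(x)^2}{\|\hat\Sigma x\|+rm(x)}-\mu\big(\|x\|_1-\|v\|_1\big)+\mu\|v\|_1\Big(\frac{m(x)}{m(v)}-1\Big).$$
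The first denominator lies in $[c,C]$, and the last term is $o(y+\eta e)$. Also, $\|x\|_1-\|v\|_1$ differs from $\|\Delta_{\mathcal S^c}\|_1$ by at most $\sqrt s\|\Delta\|$. For large $A_0$, we conclude that
$$-C\big(\|\Delta\|^2+\mu e\big)\le\psi(x)-\psi(v)\le-c\|\Delta\|^2+C\mu\sqrt s\|\Delta\|.\tag{10}$$
By (9) and the lower bound in (10), $\psi(b^{(1)})\ge\psi(v)-C\mu^2s$. By (3), the same holds for every $b^{(k)}$. The upper bound in (10), applied to $\pm b^{(k)}/\|b^{(k)}\|$, then gives $\|\Delta\|\le C\mu\sqrt s$.

**Proof of (b).** The law of $\alpha$ is the same for all unit vectors $v$. Theorem 1 with $s=p$ and $T=1$ gives $\alpha=O_P(p^{-1/2})$. Hence $\|\hat\Sigma o_1\|_\infty\le C\eta\le\mu$ with probability tending to one. This is the optimality condition for $b^{(1)}=0$.

**Proof of (c).** The iteration commutes with signed permutations of the variables, so we may take $v$ uniform on $\mathcal V_s$. Running ITPS for $k_n$ steps takes $O(k_n)$ calls and places all iterates in $\mathcal H$. Theorem 1 gives the first case.

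For SPCA, we simulate the exact iterates with $O(k_n^2\log p)$ calls. Note that $M\preceq C_0I$ and $\hat\Sigma\preceq C_0M$. By Lemma 5,
$$x^TMx\ge\|x\|^2/2\tag{11}$$
for all $cn$-sparse $x$. If $\lambda_0\ge n$, then (11) holds for all $x$, and the sparsity checks below are not needed.

*Solving a subproblem.* Let $a$ be a unit vector and let $b(a)$ minimize $q_a$. From $q_a(b(a))\le0$ we get $b(a)^TMb(a)\le C$. On the support of $b(a)$, the entries of $\hat\Sigma a-Mb(a)$ have magnitude $\mu$. So this support has size at most $C/\mu^2\le Cn/A^2$. For large $A_0$, (11) gives $\|b(a)\|\le C$.

Consider the proximal gradient iteration
$$x_0=0,\qquad x_{j+1}=\operatorname{soft}\big(x_j-(Mx_j-\hat\Sigma a)/C_0,\ \mu/C_0\big),$$
where $\operatorname{soft}$ is entrywise soft thresholding. The map is nonexpansive and fixes $b(a)$, so $\|x_j\|\le C$. Each $x_j$ is obtained by thresholding a bounded vector, so it also has at most $C/\mu^2$ nonzero entries. Hence (11) applies to $x_j-b(a)$, and
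$$\|x_{j+1}-b(a)\|^2\le\Big(1-\frac1{2C_0}\Big)\|x_j-b(a)\|^2 .$$
The optimality conditions and (11) also give $\|b(a)-b(a')\|\le2C_0\|a-a'\|$.

*Propagation of errors.* Let $Y=\|\hat\Sigma o_1\|_\infty\ge p^{-1/2}$. If $Y\le\mu$, all iterates vanish. The variable $Y$ is homogeneous of degree two in $X$, so it is a $\chi^2_{np}$ variable times an independent factor. The density of $\log\chi^2_{np}$ is $O(\sqrt{np})$, and therefore
$$\Pr\big(\mu<Y\le\mu(1+p^{-2})\big)\to0.$$
In the remaining case, minimizing along one coordinate gives $V_1\ge(Y-\mu)^2/C_0\ge p^{-6}$. By (3), $\|\hat\Sigma b^{(k)}\|\ge p^{-6}$ for all $k$. One step of (2) therefore multiplies an error by at most $p^7$.

Solve each subproblem to accuracy $p^{-7k_n-10}$, which takes $O(k_n\log p)$ calls. The normalized simulated iterates lie in $\mathcal H$ and are within $p^{-2}$ of the normalized exact ones. Since $k_n^2\log p=o(s/\log^3p)$, Theorem 1 completes the proof. $\square$

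### 4.4 Proof of Lemma 1

Let $\kappa=\beta^2/(1+\beta^2)$. When $\beta=0$, the matrix $O$ is Haar distributed and independent of $D$. Relative to that model, (1) has likelihood ratio
$$(1+\beta^2)^{-n/2}\exp(\kappa n\,w^TDw/2),\qquad w=O^Tv.$$
Its Haar average does not depend on $v$, so $D$ is independent of $v$.

Let $\zeta>d_1$ solve $p^{-1}\sum_j(\zeta-d_j)^{-1}=\kappa n/p$, and put $K^{-1}=(\kappa n/p)(\zeta I-D)$. Then $\operatorname{tr}K=p$. Since $\|w\|=1$, the conditional density of $O$ has the stated form.

Under (C1a), $d_1\to d_+=(1+\sqrt\gamma)^2$ (Baik & Silverstein 2006). The empirical law of the $d_j$ tends to the Marchenko–Pastur law $F_\gamma$, and
$$\int\frac{dF_\gamma(x)}{d_+-x}=\frac1{\sqrt\gamma(1+\sqrt\gamma)}>\frac\kappa\gamma .$$
The last inequality is equivalent to (C1a). It remains strict when $d_+$ is replaced by $d_++2c$ for a small $c>0$. Hence, with probability tending to one, $d_1+c\le\zeta\le d_1+p/(\kappa n)$. This gives the bounds on $K$. $\square$

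### 4.5 Proof of Lemma 2

The first $r$ coordinates of a uniform unit vector in $\mathbb R^N$, multiplied by $\sqrt p$, have density
$$\frac{\Gamma(N/2)}{\Gamma((N-r)/2)\,(\pi p)^{r/2}}\Big(1-\frac{\|x\|^2}{p}\Big)_+^{(N-r-2)/2}.\tag{12}$$
The ratio of gamma functions lies between $((N-r-2)/2)^{r/2}$ and $(N/2)^{r/2}$.

For fixed $G_t$, let $\pi_t$ be the density of $\sqrt p\,G_t^Tw$ when $w$ has density $\Psi$ on the sphere. Let $\pi_t^0$ be the corresponding density when $w$ is uniform. Both are continuous on $\|x\|^2<p$.

Under $Q$ and given the first $t$ calls, $w=O^Tv$ is uniform on the sphere subject to $\sqrt p\,G_t^Tw=\xi_t$. The likelihood ratio of those calls is therefore
$$\ell_t=\mathbb E_Q\big[\Psi(O^Tv)\mid\text{first }t\text{ calls}\big]=\pi_t(\xi_t)/\pi_t^0(\xi_t).$$

**Lower bound on $\pi_t^0$.** By (12) with $N=p$,
$$\pi_t^0(x)\ge e^{-C(t^2+\|x\|^4)/p}\,\phi_I(x)\qquad\text{for }\|x\|^2\le p/2,\ t\le T.\tag{13}$$

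**Upper bound on $\pi_t$.** Under $\Psi$, the vector $\sqrt p\,w$ is distributed as $y\sim N(0,K)$ conditioned on $\|y\|^2=p$. Thus
$$\pi_t(x)=\phi_{K_t}(x)\,\chi_x(p)/\chi(p),$$
where $\chi$ is the density of $\|y\|^2$ and $\chi_x$ is its conditional density given $G_t^Ty=x$.

Given $G_t^Ty$, the remaining $p-t$ coordinates of $y$ are Gaussian with covariance at least $c_0I$. The conditional characteristic function of $\|y\|^2$ at $\theta$ therefore has modulus at most $(1+4c_0^2\theta^2)^{-(p-t)/4}$. Fourier inversion gives $\chi_x\le C/\sqrt p$.

The variable $\|y\|^2$ has mean $p$ and variance of order $p$, and it satisfies the central limit theorem uniformly in $K$. The same bound with $t=0$ allows dominated convergence in the inversion formula, which gives $\chi(p)\ge c/\sqrt p$. Hence
$$\pi_t(x)\le C\phi_{K_t}(x).\tag{14}$$

**Stopping.** The event $\{Z_T>z\}$ is determined at time $\sigma$, so
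$$P_v(Z_T>z)=\mathbb E_Q\big[\ell_\sigma\mathbf 1\{Z_T>z\}\big].$$
On $\{Z_\sigma\le C_*z\}$, (13) and (14) give $\ell_\sigma\le Ce^{Cz^2/p}\Lambda(v)$.

If $Z_\sigma>C_*z$, then call $t=\sigma$ has type II and $Z_{t-1}\le z$. Under $Q$, the new coordinate of $\xi_t$ has conditional density $\pi_t^0(\xi_{t-1},\cdot)/\pi_{t-1}^0(\xi_{t-1})$. So the conditional contribution of call $t$ is
$$\frac1{\pi_{t-1}^0(\xi_{t-1})}\int_{Z_{t-1}+x^2>C_*z}\pi_t(\xi_{t-1},x)\,dx\le\exp(Cz-c_0C_*z/4),$$
with $C$ independent of $C_*$. Choose $C_*$ so that this is at most $e^{-2z}$. The sum over $t\le T$ is then at most $e^{-z}$. $\square$

### 4.6 Proof of Lemma 3

Let $q_i=\sum_{i'\ne i}|\langle v_i,v_{i'}\rangle|$. If $q_i>1/4$, then (5) gives $\Lambda(v_i)\le e^{Cz}\le e^{4Czq_i}$. We may remove these factors and assume that all $q_i\le1/4$.

Let $\sigma_i$ be the stopping time of $v_i$. For a large constant $C_1$, put $\kappa_i=C_1(q_i+Rz/p+p^{-1/2})$. We claim that
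$$U_t=\prod_i\Lambda_{t\wedge\sigma_i}(v_i)\exp\Big(-\kappa_i\big[t\wedge\sigma_i+Z_{t\wedge\sigma_i}(v_i)\big]\Big)$$
is a supermartingale under $Q$. This implies the lemma, because $U_0=1$,
$$\prod_i\Lambda(v_i)\le U_T\exp\Big((T+C_*z)\sum_i\kappa_i\Big),$$
and $z/\sqrt p\le1+z^2/p$.

To prove the claim, condition on the first $t-1$ calls. Consider only the indices with $\sigma_i\ge t$, and let $r$ be their number. They satisfy $Z_{t-1}(v_i)\le z$. Write $G=G_{t-1}$ and $x_i=\sqrt p\,\langle f_t,v_i\rangle$. Gaussian conditioning gives
$$\frac{\Lambda_t(v_i)}{\Lambda_{t-1}(v_i)}=\frac{\phi_{\varsigma^2}(x_i-m_i)}{\phi_1(x_i)},\tag{15}$$
where
$$m_i=g_t^TKGK_{t-1}^{-1}\xi_{t-1}(v_i),\qquad\varsigma^2=g_t^TK'g_t,\qquad K'=K-KGK_{t-1}^{-1}G^TK.$$
Here $c_0\le\varsigma^2\le c_0^{-1}$, $K'G=0$ and $\operatorname{tr}K'=p-O(t)$.

**Type II calls.** The numbers $m_i$ and $\varsigma$ are fixed, and $f_t$ is uniform on the unit sphere of a space of dimension $N=p-t+1$. Let $W$ be the Gram matrix of the projections of the $v_i$ onto that space. Its entries are
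$$W_{ii'}=\langle v_i,v_{i'}\rangle-\langle\xi_{t-1}(v_i),\xi_{t-1}(v_{i'})\rangle/p.$$
By diagonal dominance,
$$\operatorname{diag}(1-q_i-Rz/p)\preceq W\preceq\operatorname{diag}(1+q_i).$$
The vector $W^{-1/2}x$ has density (12). So the density of $x=(x_i)$ is at most
$$\frac{\exp\big(-(1-3Rz/p)\,x^TW^{-1}x/2\big)}{(2\pi)^{r/2}(\det W)^{1/2}}\le\prod_i\phi_1(x_i)\,e^{\kappa_i(1+x_i^2)}.$$
By (15), the conditional mean of $U_t/U_{t-1}$ is at most $\int\prod_i\phi_{\varsigma^2}(x_i-m_i)\,dx=1$.

**Type I calls.** Now $x$ is fixed, and $x_i^2\le z$ by the definition of $\sigma_i$. The vector $g_t$ is uniform on the unit sphere of $G^\perp$. The logarithm of the product of the ratios (15) is at most
$$H|\varsigma^2-1|+\langle g_t,h\rangle/\varsigma^2,$$
where
$$H=C(r+\|x\|^2)\le CRz,\qquad h=\sum_ix_iKGK_{t-1}^{-1}\xi_{t-1}(v_i),\qquad\|h\|^2\le CRz\|x\|^2 .$$
Since $\varsigma^2$ is even in $g_t$, symmetry and the Cauchy–Schwarz inequality bound the mean of the product by
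$$\mathbb E\Big[e^{H|\varsigma^2-1|}\cosh\big(\langle g_t,h\rangle/c_0\big)\Big]\le\Big(\mathbb Ee^{2H|\varsigma^2-1|}\Big)^{1/2}\Big(\mathbb E\cosh\big(2\langle g_t,h\rangle/c_0\big)\Big)^{1/2}.$$
A 1-Lipschitz function $f$ on this sphere satisfies $\mathbb Ee^{\theta(f-\mathbb Ef)}\le e^{C\theta^2/p}$. The function $\varsigma^2$ is $C$-Lipschitz with mean $1+O(t/p)$. Hence $|\varsigma^2-1|$ is $C$-Lipschitz with mean at most $C(t/p+p^{-1/2})$. The last display is therefore at most
$$\exp\Big(CH\Big(\frac tp+\frac1{\sqrt p}\Big)+\frac{C(H^2+\|h\|^2)}p\Big)\le\exp\Big(\sum_i\kappa_i(1+x_i^2)\Big).$$
This proves the claim. $\square$

### 4.7 Proof of Lemma 4

For $|J|\le s$, let $\Lambda_J$ be the average of $\Lambda(v)$ over those $v\in\mathcal V_s$ whose support contains $J$. Then $\nu(J\subseteq\mathcal S)\le(s/p)^{|J|}\Lambda_J$. So the first assertion holds with
$$\Xi=\max_J\,(1+\delta)^{-|J|}\Lambda_J.$$

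Let $R=\lceil\log(2ep)/\log(1+\delta)\rceil$. Draw $v_1,\dots,v_R$ independently and uniformly among the vectors in $\mathcal V_s$ whose support contains $J$. Lemma 3 and Hölder's inequality over the pairs $(i,i')$ give
$$\mathbb E_Q\Lambda_J^R\le e^{CR+CR^2z^2/p}\,\mathbb Ee^{y|\langle v_1,v_2\rangle|},\qquad y=CR^2z.$$
By (4), $y\le s$.

Let $H$ be the number of common support points of $v_1$ and $v_2$ outside $J$. It is hypergeometric, with $\mathbb E\binom Hl\le(s^2/p)^l/l!$. Hence $\mathbb E(1+x)^H\le e^{xs^2/p}$ for $x\ge0$. The coordinates in $J$ contribute at most $|J|/s$ to $|\langle v_1,v_2\rangle|$. Averaging over the other signs,
$$\mathbb Ee^{y|\langle v_1,v_2\rangle|}\le2e^{|J|}\,\mathbb E\cosh(y/s)^H\le2\exp\big(|J|+y^2/p\big).$$
There are at most $p^j$ sets of size $j$, so
$$\mathbb E_Q\,\Xi^R\le e^{CR+CR^4z^2/p}\sum_{j\ge0}\Big(\frac{ep}{(1+\delta)^R}\Big)^j\le2e^{CR+CR^4z^2/p}.$$
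Taking $R$-th roots finishes the proof. $\square$

### 4.8 Proof of Lemma 5

The bound $\|\hat\Sigma\|\le C_0$ is the standard bound for a Gaussian matrix. Fix a unit vector $x$, and let $\varsigma=x^T\Sigma x$ and $\chi=\|Xx\|^2/(n\varsigma)$. Conditioning on $Xx$ shows that
$$\hat\Sigma x=\chi\,\Sigma x+\sqrt{\chi\varsigma/n}\;g,\qquad g\sim N\big(0,\Sigma-\Sigma xx^T\Sigma/\varsigma\big),$$
with $g$ independent of $\chi\sim\chi_n^2/n$.

Let $n^{-1/2}\le\epsilon\le1$. With probability at least $1-6e^{-n\epsilon^2}$, the variables $\chi$, $\langle\Sigma x,g\rangle/\sqrt n$ and $\|g\|^2/n$ are within $C\epsilon$ of $1$, $0$ and $p/n$. Then $|x^TN_1x|$ and $|x^TN_2x|$ are at most $C\epsilon$.

Take $\epsilon=C\sqrt{|J|\log(ep/|J|)/n}$, and apply a union bound over all $J$ and over $1/4$-nets of the unit spheres of $\mathbb R^J$. This proves the first deviation bound when $\epsilon\le1$. When $\epsilon>1$, it follows from $\|N\|\le C$.

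For the second bound, sort the entries of $x$ by decreasing magnitude and split it into blocks $x_0,x_1,\dots$ of sizes $1,2,4,\dots$. Then $\sum_i2^{i/2}\|x_i\|\le3\|x\|_1$. Split $y$ in the same way, and write
$$x^TNy=\sum_ix_i^TN\sum_{j\le i}y_j+\sum_j\Big(\sum_{i<j}x_i\Big)^TNy_j .$$
The $i$-th term of the first sum involves at most $2^{i+2}$ coordinates, so its magnitude is at most $C\eta2^{i/2}\|x_i\|\|y\|$. The second sum is bounded in the same way. $\square$

## 5 Conclusion

For sparse PCA started from ordinary PCA, the BBP threshold separates two regimes. Above it, one elastic-net step gives error $O(\sqrt{s\log p/n})$, and further steps preserve that rate. Below it, every method built from matrix–vector products and spectral filters needs about $s$ of them in the worst case, and about $s$ are enough.

Three questions remain. The logarithmic gap between Theorems 1 and 2 is open, and we have treated only one component. Also, for small $\lambda_1$, Theorem 3(c) covers a number of iterations polynomial in $s$ but does not identify the limit of the iterates. By Theorem 2, that would require an argument specific to the algorithm.
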